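# The Optimal Cost of Finding Attribute Interactions with an Imperfect Black-Box Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attributes of a dataset often fall into groups that are independent given the class, and such groups can be sought by training classifiers on permuted data. We determine how expensive this is. The classifiers may come from any family of finite pseudo-dimension that is closed under negation and under fixing attributes to constants. A black-box learner returns a member whose training score is within $\varepsilon$ of the best. Suppose that splitting a true group always creates a difference of at least $\gamma$ that the family can detect, where $5\varepsilon\le\gamma\le1/5$. We prove that the worst-case cost of recovering the grouping of $m$ attributes is $\exp(\Theta(m\varepsilon^2/\gamma^2))$ up to polynomial factors. Cost counts rows drawn, trained on or predicted. The lower bound allows arbitrary training sets. The upper bound needs no monotonicity assumption, and the family need not contain the Bayes classifier. The running time is also polynomial when $\varepsilon/\gamma$ is below a constant times $1/\sqrt{m\log m}$. For arbitrary distributions, the bipartition that the family finds closest to independent can be approximated at polynomial cost within a factor $O(\sqrt{m/\log m})$, with an additive term from the learner's error. This factor is optimal.

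## 1 Introduction

A useful summary of a labelled dataset is a partition $\mathcal S$ of its attributes such that

$$P(X\mid C)=\prod_{S\in\mathcal S}P(X_S\mid C).\tag{1}$$

The finest such partition tells which attributes must be considered together. It also tells which columns can be shuffled or collected separately without changing the distribution.

Henelius, Puolamäki and Ukkonen [8] proposed finding this partition with a classifier. Their method, ASTRID, permutes groups of columns within each class, retrains, and searches for a fine grouping that preserves accuracy. Its appeal is that no density has to be modelled. Its guarantee rests on two premises. The search is proved correct for a *monotonic* reward, and the authors note that their reward is not monotonic. The classifier is also assumed to learn the structure of the data, although a real learner uses a limited family and optimises it imperfectly.

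We ask what can be achieved without these premises. How good must a learner be before it reveals the grouping, and how much work does it then take?

We keep within-class permutation, but train the classifier to tell real rows from permuted ones. The resulting measure of dependence need not be submodular, as mutual information is. It does have one useful property: the dependence between a set $S$ and other attributes is unaffected by attributes across an independent cut from $S$. This property alone yields an optimal algorithm.

**Running example.** Let the attributes be bits, divided into two unknown halves. In class 0 all bits are uniform. In class 1 each half is uniform subject to having even parity. Every set that does not contain a whole half looks independent, so pairwise methods see nothing. A parity classifier, however, detects any split of a half with advantage $\gamma=1/2$. Testing all $2^m$ cuts works even if the learner's error is a small constant. Our results say how much of this search can be avoided, for this and every other admissible family.

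### 1.1 Contributions

The model is defined in Sec. 3. Within it we prove the following.

- The cost of exact recovery is $\exp(\Theta(m\varepsilon^2/\gamma^2))$ up to polynomial factors, for all $5\varepsilon\le\gamma\le1/5$ (Theorem 1). When the other parameters are polynomial in $m$, polynomial cost is therefore possible exactly when $\varepsilon/\gamma=O(\sqrt{\log m/m})$.
- If groups have at most $s$ attributes, a simple merging algorithm recovers them in polynomial time whenever $\varepsilon\le\gamma/(45\sqrt{s\ln(es)})$. Even without a margin, with high probability it never joins attributes across an independent cut (Sec. 4.1).
- For arbitrary distributions we approximate the best grouping into $k$ groups. At polynomial cost the ratio for $k=2$ is $\Theta(\sqrt{m/\log m})$ (Theorem 2).
- The lower bound for exact recovery covers every black-box use of the learner, not only training on permuted data (Sec. 5).

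## 2 Related Work

Within-class permutation was used to test classifiers by Ojala and Garriga [12] and to group attributes by Henelius et al. [7, 8]. Measuring the distance between two distributions by the best classifier in a family is standard; see Ben-David et al. [2].

The closest algorithmic results use mutual information. Queyranne's algorithm [13] minimises it over cuts. Narasimhan and Bilmes [11] showed that an error of $\varepsilon$ in its values costs at most $(m+2)\varepsilon$. Ryabko [14] finds the finest independent partition with $O(km^2)$ exact comparisons, growing a group by looking for an attribute whose removal lowers its dependence on the rest. Our algorithms develop that idea. These results need estimates of mutual information, which a restricted classifier does not supply.

Bogdanov and Wang [3] partition the variables of a function into $k$ nearly additive parts, with ratio $O(km^2)$ for general error metrics. They query the function at chosen points, and they also rely on an axiom about fixing variables.

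Several of our tools are borrowed. Biased Fourier coefficients were used to find relevant variables by Arpe and Mossel [1]. The halving argument in Sec. 4.2 is the one that bounds the recursive teaching dimension [4]. Hiding a random set from value queries is the method of Goemans et al. [5], Svitkina and Fleischer [15], and Hassidim and Singer [6], and Sec. 5.2 follows it. Sec. 5.1 must also hide the set from the data, from arbitrary training sets and from the trained classifiers. We know of no earlier matching bounds for finding a factorisation through a learner.

## 3 Evaluating a Single Grouping

### 3.1 Preliminaries

There are $m\ge2$ attributes, indexed by $[m]$, and a finite set $\mathcal C$ of classes. We write $P$ for the distribution of a row given its class, and $P_V$ for its marginal on $V\subseteq[m]$.

**Definition 1.** A family $F$ of functions from rows to $[0,1]$ is *admissible* if it has finite pseudo-dimension $\dim F$ and is closed under $f\mapsto1-f$ and under fixing any attributes to constants.

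Examples are linear classifiers, decision trees of bounded size, and ReLU networks of a fixed architecture. We make the usual measurability assumptions.

For a signed measure $\mu$ of total mass zero on the attributes $V$, let $\|\mu\|=\sup_f\int f\,d\mu$, where $f\in F$ depends only on $V$. If $\mu$ depends on the class, we also take the maximum over classes. This is a seminorm with two properties.

- Marginalising does not increase it.
- $\|\mu\otimes P'\|=\|\mu\|$ for any distribution $P'$ on other attributes. Indeed, integrating against $P'$ averages functions obtained by fixing those attributes.

### 3.2 Test Statistic

For disjoint sets $S,T$ and a grouping $\mathcal S$, define

$$d(S,T)=\|P_{S\cup T}-P_S\otimes P_T\|,\qquad d(S)=d(S,[m]\setminus S),\qquad \Delta(\mathcal S)=\Big\|P-\bigotimes_{S\in\mathcal S}P_S\Big\|.$$

The function $d$ is symmetric, lies in $[0,1]$, vanishes when $T=\emptyset$, and is nondecreasing in each argument.

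The quantity $\Delta$ controls the loss of accuracy that concerns [8]. Consider class predictors whose indicators of predicting each class lie in $F$. Their accuracies under the true and the factorised distribution differ by at most $\Delta(\mathcal S)$. The best predictor for the factorised distribution therefore loses at most $2\Delta(\mathcal S)$ on real data.

**Lemma 1.**

(a) *If $S\subseteq A$, then $0\le d(S,T)-d(S,T\cap A)\le2d(A)$.*

(b) *If $\mathcal S=\{S_1,\dots,S_k\}$, then $\frac12\max_i d(S_i)\le\Delta(\mathcal S)\le\sum_{i<k}d(S_i)$.*

*Proof.* (a) Put $T_1=T\cap A$ and $T_2=T\setminus A$. Then $P_{S\cup T}-P_S\otimes P_T$ equals

$$(P_{S\cup T}-P_{S\cup T_1}\otimes P_{T_2})+(P_{S\cup T_1}-P_S\otimes P_{T_1})\otimes P_{T_2}+P_S\otimes(P_{T_1}\otimes P_{T_2}-P_T).$$

The middle term has norm $d(S,T_1)$, and each of the others has norm at most $d(A)$.

(b) For the upper bound, detach $S_1,\dots,S_{k-1}$ one at a time. Step $i$ moves the distribution by at most $d(S_i)$. For the lower bound, the full product is within $\Delta(\mathcal S)$ of $P$. By marginalisation it is also within $\Delta(\mathcal S)$ of $P_{S_i}\otimes P_{[m]\setminus S_i}$. ∎

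**Definition 2.** A grouping $\mathcal S^*$ has *margin* $\gamma$ if it satisfies (1) and $d(U)\ge\gamma$ for every nonempty proper subset $U$ of one of its groups.

In this case $d(U)=0$ for unions of groups. Any other $U$ splits some group $A$, and Lemma 1(a) gives $d(U)\ge d(U\cap A,A\setminus U)=d(U\cap A)\ge\gamma$.

### 3.3 Evaluation Using a Learner

The *score* of $f$ on a set of rows with labels $y=\pm1$ is the mean of $y(2f(x)-1)$, that is, twice the accuracy minus one.

**Definition 3.** An *$\varepsilon$-learner* returns, for every training set, a member of $F$ whose score is within $\varepsilon$ of the supremum over $F$. Its choice among such members is arbitrary and may depend on the data and on earlier calls.

An algorithm knows the numerical parameters of the problem. It first draws rows from each class. It may then give any training sets to the learner and evaluate the returned classifiers on any rows. It has no other access to $F$. Its *cost* is the total number of rows drawn, submitted for training, or submitted for prediction.

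**Lemma 2.** *Draw $2n$ rows per class, for a suitable $n=O((\dim F+m+\log(|\mathcal C|/\alpha))/\varepsilon^2)$. With probability $1-\alpha$, every $d(S,T)$ can then be estimated within $2\varepsilon$, using one training per class.*

*Proof.* Within a class, label the rows $x^1,\dots,x^n$ by $+1$ and the permuted rows $(x^i_S,x^{n+i}_T)$ by $-1$. Overwrite the attributes outside $S\cup T$ with constants. The score of $f$ is its mean on the real rows minus its mean on the permuted rows.

For any distribution, $O((\dim F+\log(1/\beta))/\varepsilon^2)$ independent rows estimate all means over $F$ within $\varepsilon/2$ with probability $1-\beta$ [10]. Take a union bound over the classes, the $3^m$ pairs $(S,T)$ and the two labels. In each class the best score is then within $\varepsilon$ of its population value. The learner's score is within a further $\varepsilon$. Report the largest score over the classes. ∎

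We call this estimate $\hat d(S,T)$ an *evaluation*. In Sec. 4 we condition on the event of Lemma 2, and we divide $\alpha$ among the failure events without further comment.

## 4 Automatically Finding Groupings

**Problem 1.** Given that some grouping $\mathcal S^*$ has margin $\gamma$ and groups of at most $s\le m$ attributes, find it with probability $1-\alpha$.

**Problem 2.** Given $k$ and an arbitrary distribution, find a grouping into $k$ groups whose $\Delta$ is close to the minimum $\mathrm{OPT}_k$.

Below, $F$ is admissible and $C_0$ is an absolute constant. In Theorem 1, "poly" denotes a polynomial in $m$, $|\mathcal C|$, $\dim F$, $1/\gamma$ and $\log(1/\alpha)$. In Theorem 2, $1/\varepsilon$ replaces $1/\gamma$. A call to the learner or to a classifier counts as one step of running time.

**Theorem 1.** *Let $0<\varepsilon\le\gamma/5$.*

(a) *Problem 1 can be solved at cost $\mathrm{poly}\cdot\exp(C_0m\varepsilon^2/\gamma^2)$. If $\varepsilon\le\gamma/(C_0\log 2s)$, then $m$ in the exponent can be replaced by $s$.*

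(b) *If $\varepsilon\le\gamma/(45\sqrt{s\ln(es)})$, it can be solved in polynomial time.*

(c) *Let $\gamma\le1/5$ and $1\le Q\le\frac1{6s}\exp\big(s\varepsilon^2/(80000\gamma^2)\big)$. No algorithm of cost $Q$ solves it with probability $1/2$ for all instances and all $\varepsilon$-learners. This holds even with two classes and $\dim F=O(s^2)$.*

**Theorem 2.** *With probability $1-\alpha$ one can find a grouping $\mathcal S$ into $k$ groups with $\Delta(\mathcal S)\le\rho\,(\mathrm{OPT}_k+\varepsilon)$, where*

(a) *$\rho=O(\sqrt{km\log m})$ in polynomial time, or*

(b) *$\rho=O(k\sqrt{m/\log m})$ at polynomial cost.*

*For $k=2$, polynomial cost forces $\rho=\Omega(\sqrt{m/\log m})$. So do polynomially many exact evaluations of $d$.*

Both of our algorithms take a tolerance $t\ge0$, start from singletons, and merge groups. Call $A$ *separable* if $d(A)\le t$. The complement of a separable set is separable. Put

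$$\delta=t+2\varepsilon.$$

We assume $\delta\le1$, since otherwise the singletons already satisfy Theorems 3 and 4 below.

### 4.1 Merging in Polynomial Time

For each group $S$ we measure how much each other group contributes to the dependence of $S$ on the rest. Groups across a separable cut can contribute only a vector of small Euclidean norm. Two groups whose vectors overlap substantially must therefore be on the same side.

Let $\mathcal G$ be the current grouping and $S\in\mathcal G$. Define $\theta_0\in(0,\pi/4)$ by $\sin^2\theta_0=p_0=\delta/(2m)$. A *probe* draws $\theta$ uniformly from $[\theta_0,\pi/2-\theta_0]$ and sets $p=\sin^2\theta$. It forms $T$ by including each group $W\ne S$ independently with probability $p$. Put

$$\chi_W=\frac{\mathbf 1[W\subseteq T]-p}{\sqrt{p(1-p)}}.$$

These variables are orthonormal, have mean zero, and are bounded by $p_0^{-1/2}$.

**Algorithm 1.** Start with the singletons and repeat the following.

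1. For each $S\in\mathcal G$, average $\chi_W\hat d(S,T)$ over $M$ independent probes. Let $w^S_W$ be the positive part of this average, and set $w^S_S=+\infty$.
2. If two distinct groups satisfy $\sum_{W\in\mathcal G}\min(w^S_W,w^{S'}_W)^2>18\delta^2$, merge them. Otherwise return $\mathcal G$.

**Lemma 3.** *For a suitable $M=(m/\delta)^{O(1)}\log(2/\alpha)$, the following holds in all rounds with probability $1-\alpha$. Let $A\supseteq S$ be any separable union of groups. Then there is a nonnegative vector $a$, supported on the groups in $A\setminus S$, with*

$$\sum_{W\ne S}(w^S_W-a_W)^2\le9\delta^2,\qquad \sum_Wa_W\ge\frac{d(S)-3\delta}{\pi}.$$

*Proof.* By Hoeffding's inequality, applied entrywise, we may assume two facts. The sample mean of $\chi\,d(S,T)$ is within $\delta$ of its expectation in Euclidean norm. The sample mean of $\chi\chi^{\mathsf T}$ has operator norm at most 2. Neither fact involves $A$.

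By the second fact and Cauchy–Schwarz, errors of at most $2\varepsilon$ in the evaluations move the average by at most $4\varepsilon$, however they are chosen.

Let $a=\mathbb E[\chi\,d(S,T\cap A)]$. By Lemma 1(a), the difference $d(S,T)-d(S,T\cap A)$ is within $t$ of the constant $t$. Bessel's inequality shows that $\mathbb E[\chi\,d(S,T)]$ is within $t$ of $a$. The total error is at most $\delta+4\varepsilon+t\le3\delta$.

Given $p$, the mean of $\chi_Wd(S,T\cap A)$ is $\sqrt{p(1-p)}$ times the mean increase of $d(S,T\cap A)$ on adding $W$. Hence $a\ge0$, and $a$ vanishes outside $A$. Taking positive parts does not increase the distance to $a$.

Let $H(p)=\mathbb E[d(S,T\cap A)\mid p]$. The mean increases sum to $H'(p)$, so

$$\sum_Wa_W=\mathbb E\Big[\tfrac12\tfrac{d}{d\theta}H(\sin^2\theta)\Big]\ge\frac{H(1-p_0)-H(p_0)}{\pi}.$$

Finally, $H(p_0)\le mp_0=\delta/2$, and $H(1-p_0)\ge d(S,A\setminus S)-\delta/2\ge d(S)-2t-\delta/2$. ∎

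**Theorem 3.** *With probability $1-\alpha$, every nonempty separable set $A$ is a union of groups returned by Algorithm 1. Moreover, one of these groups $S\subseteq A$ satisfies $d(S)\le22\delta\sqrt{|A|\ln(e|A|)}$.*

*Proof.* Suppose $A$ is a union of current groups, $S\subseteq A$, and $S'$ lies outside $A$. In the sum of step 2, bound the terms with $W\subseteq A$ using $w^{S'}$ and the other terms using $w^S$. By Lemma 3 each part is at most $9\delta^2$. So $S$ and $S'$ are not merged, and the first claim follows by induction.

Now let $A$ consist of $r$ returned groups. If $r=1$, then $d(A)\le t$ and we are done. Otherwise, for each $W\subseteq A$, sort the numbers $w^S_W$ with $S\subseteq A$ and $S\ne W$ as $x_{W,1}\ge\dots\ge x_{W,r-1}$. Counting the infinite entry, $x_{W,j}$ is the minimum in $j$ pairs. No pair can be merged, so

$$\sum_{W\subseteq A}\sum_j j\,x_{W,j}^2\le18\delta^2\binom r2\le9\delta^2r^2.$$

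Cauchy–Schwarz and $\sum_{j<r}1/j\le\ln(er)$ give $\sum_{W,j}x_{W,j}\le3\delta r\sqrt{r\ln(er)}$. Thus for some $S\subseteq A$, the entries of $w^S$ on $A\setminus S$ sum to at most $3\delta\sqrt{r\ln(er)}$.

The vector $a$ of Lemma 3 has sum at most $3\delta\sqrt r$ larger than this. Therefore $d(S)\le3\delta+6\pi\delta\sqrt{r\ln(er)}\le22\delta\sqrt{r\ln(er)}$. ∎

With $t=0$, the first claim is a simultaneous significance guarantee. With probability $1-\alpha$, no two attributes reported to interact are separated by any factorisation of the form (1). This needs no margin.

### 4.2 The Optimal Trade-off

A weaker learner forces us to examine rarer sets $T$. By importance sampling, probes from one product distribution reveal the mean of $d(S,T)$ under all nearby product distributions. We use these means to discard candidate cuts.

Fix integers $1\le s,N\le m$, and let $p_j=j^2/(2N^2)$ for $0\le j\le N$. An *anchor* is a current group or a nonempty set of at most $s2^{-N}$ attributes.

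For an anchor $S$, put $R=[m]\setminus S$. A vector $\lambda\in\{0,\dots,N\}^R$ defines a random set $T$ that contains each $u\in R$ independently with probability $p_{\lambda_u}$. Let

$$G^+(\lambda)=\mathbb E\,d(S,T),\qquad G^-(\lambda)=\mathbb E\,d(S,R\setminus T).$$

Call $\lambda$ *accessible* if, for some $j\in\{0,\dots,N\}$,

$$\lambda_u\le j\ \text{ for all }u,\qquad\sum_u(j-\lambda_u)^2\le300s.\tag{2}$$

**Lemma 4.** *With $(m/\delta)^{O(1)}\log(2/\alpha)\,e^{1200s/N^2}$ evaluations per anchor, one obtains estimates $\hat G^\pm(\lambda)$ that, with probability $1-\alpha$, are within $3\delta$ for all anchors and all accessible $\lambda$.*

*Proof.* Let $\lambda$ satisfy (2), and draw $T$ from the constant vector $j$. For $j=0$ the set $T$ is deterministic. For $j\ge1$ and $i\le j$ we have $p_j-p_i\le(j-i)j/N^2$ and $p_j\le1/2$. So the likelihood ratio $L$ of $\lambda$ has mean 1 and

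$$\mathbb EL^2=\prod_u\Big(1+\frac{(p_j-p_{\lambda_u})^2}{p_j(1-p_j)}\Big)\le\exp\Big(\frac4{N^2}\sum_u(j-\lambda_u)^2\Big)\le e^{1200s/N^2}.$$

Take a batch of $\lceil8\delta^{-2}e^{1200s/N^2}\rceil$ draws. By Chebyshev's inequality, with probability $3/4$ the batch mean of $L\,d(S,T)$ is within $\delta$ of $G^+(\lambda)$ and the batch mean of $L$ is at most 2. The batch mean of $L\,\hat d(S,T)$ is then within $\delta+4\varepsilon\le3\delta$ of $G^+(\lambda)$.

The same batches serve every $\lambda$ that uses this $j$. Take the median of $O(m\log m+\log(1/\alpha))$ batches, and apply a union bound over at most $2^m$ anchors and $(N+1)^m$ vectors. The function $G^-$ is treated identically. ∎

Call a set $B$ *negligible for $S$* if

$$|\hat G^\pm(\lambda)-\hat G^\pm(\lambda')|\le8\delta$$

for both signs and all accessible $\lambda,\lambda'$ that agree outside $B$. Subsets of negligible sets are negligible.

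Call a union of groups $Y$ *plausible* if, for every anchor lying on one side of the cut $\{Y,[m]\setminus Y\}$, the other side is negligible.

**Algorithm 2.** Start with the singletons. Compute the estimates of Lemma 4 once for each anchor, when it first appears. While some two groups are separated by no plausible set, merge them.

**Theorem 4.** *With probability $1-\alpha$, every separable set $A$ is a union of groups returned by Algorithm 2. If $|A|\le s$ and $A$ contains at least two groups, then some nonempty $S\subsetneq A$ has $d(S)\le76N\delta$. If $2^N>s$, this $S$ is a returned group.*

*Proof.* Let $A$ be a separable union of groups, and let $S\subseteq A$ be an anchor. By Lemma 1(a), changing $\lambda$ outside $A$ changes $G^\pm$ by at most $2t$. It changes $\hat G^\pm$ by at most $2t+6\delta\le8\delta$. The same holds with $A$ and its complement exchanged. So $A$ is plausible, and no merge crosses it. This proves the first claim.

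*Isolating an anchor.* At termination, every two groups are separated by a plausible set. Put $A_0=A$. Given $A_{i-1}$ with at least two groups, split it by a plausible set and let $A_i$ be the piece with fewer attributes, breaking ties arbitrarily. Stop at the first $\ell\ge1$ for which $S=A_\ell$ is an anchor. Since $|A_i|\le s2^{-i}$, we have $\ell\le N$. If $2^N>s$, all anchors are groups.

The *shells*

$$W_0=[m]\setminus A,\qquad W_i=A_{i-1}\setminus A_i\quad(1\le i\le\ell)$$

partition $R$. Each lies across a plausible cut from $S$, so each is negligible for $S$. Also $|W_i|\le s2^{1-i}$ for $i\ge1$.

*A short accessible path.* We move from the constant vector $N$ to the zero vector, changing one shell per move. Small shells can take long steps, which keeps the number of moves linear in $N$.

Let $\lambda^{(j)}$ equal $j$ on $W_0$ and $i^2\lfloor j/i^2\rfloor$ on $W_i$ for $i\ge1$. Reach $\lambda^{(N)}$ from the constant vector $N$ in at most $\ell$ moves. To pass from $\lambda^{(j)}$ to $\lambda^{(j-1)}$, first lower, one at a time, the shells $W_i$ with $i\ge1$ and $i^2\mid j$. Then lower $W_0$.

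At all times, if $j$ is the level of $W_0$, the level of $W_i$ lies in $[j-i^2,j]$. Hence

$$\sum_u(j-\lambda_u)^2\le2s\sum_{i\ge1}i^42^{-i}=300s,$$

so every vector on the path is accessible. The number of moves is at most $\ell+N+\sum_{i\ge1}N/i^2\le4N$.

Each move changes $\hat G^\pm$ by at most $8\delta$. So the values of $G^\pm$ at the two ends differ by at most $(32N+6)\delta$. At the constant vector $N$, the functions $G^+$ and $G^-$ agree because $p_N=1/2$. At the zero vector, $G^+=0$ and $G^-=d(S)$. Therefore $d(S)\le(64N+12)\delta\le76N\delta$. ∎

### 4.3 Proofs of the Upper Bounds

*Proof of Theorem 1(a) and (b).* An $\varepsilon$-learner is also a learner for any larger error, so we may assume $\varepsilon\ge\gamma/(160m)$. This adjustment preserves the hypothesis of (b).

Take $t=0$, so that $\delta=2\varepsilon$. Each true group is separable, hence a union of returned groups. If it is not itself returned, Theorem 3 or 4 gives a nonempty proper subset of it with small $d$. This contradicts the margin whenever the bound on $d$ is below $\gamma$. For Algorithm 1 the bound is $44\varepsilon\sqrt{s\ln(es)}$, which proves (b).

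For (a), suppose first that $\varepsilon>\gamma/160$. Evaluate $d(U)$ for all $2^m$ sets $U$. The estimate is below $\gamma/2$ exactly for the unions of true groups, and $2^m\le\exp(C_0m\varepsilon^2/\gamma^2)$.

Otherwise run Algorithm 2 with $N=\lfloor\gamma/(160\varepsilon)\rfloor$, so that $76N\delta<\gamma$. At most $2m$ groups ever appear. The number of other anchors is at most

$$\sum_{i\le m2^{-N}}\binom mi\le(e2^N)^{m2^{-N}}=e^{O(m/N^2)}.$$

Lemmas 2 and 4 now give the first cost bound. If $\varepsilon\le\gamma/(C_0\log2s)$, then $2^N>s$ and there are no other anchors. This gives the second. ∎

*Proof of Theorem 2(a) and (b).* Run the algorithm for $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first value that is at least 1. Among the runs returning at least $k$ groups, choose the run and the $k-1$ of its groups with the smallest sum of estimates $\hat d(S)$. Output these groups together with the union of the others.

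Let $A_1,\dots,A_k$ be optimal. By Lemma 1(b), they are all separable in some run with $\delta=O(\mathrm{OPT}_k+\varepsilon)$. With Algorithm 1, each $A_i$ contains a returned group with $d=O(\delta\sqrt{|A_i|\log m})$. By Lemma 1(b) again, the output satisfies

$$\Delta\le4k\varepsilon+O\Big(\delta\sum_i\sqrt{|A_i|\log m}\Big)=O\big(\delta\sqrt{km\log m}\big).$$

For (b), use Algorithm 2 with $s=m$ and $N=\max(\lceil\sqrt{m/\log_2m}\rceil,\lfloor\log_2m\rfloor+1)$. The cost is polynomial, and each $A_i$ contains a returned group with $d\le76N\delta$. ∎

## 5 Lower Bounds

In this section $A$ is a uniformly random subset of $[m]$. We call $A$ and $B=[m]\setminus A$ the *sides*. A set $T$ is *$\kappa$-balanced* if $\big||T\cap A|-|T\cap B|\big|\le\kappa m$. By Hoeffding's inequality, a fixed set fails to be $\kappa$-balanced with probability at most $2e^{-\kappa^2m/2}$.

### 5.1 Arbitrary Use of the Learner

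The learner will conceal the sides by returning classifiers that treat both alike. The next lemma will show that this loses little on any training set.

**Lemma 5.** *Let $\mathcal T$ be a family of $K\ge1$ subsets of $[m]$, with $2K\le e^{\kappa^2m/32}$. With probability at least $1-e^{-\kappa^2m/32}$, for every $U\subseteq A$ there is $U'\subseteq[m]$ such that*

$$\big||T\cap U'|-2|T\cap U|\big|\le\kappa m\qquad\text{for all }T\in\mathcal T.$$

*Proof.* Let $z_u\in\{0,1\}^{\mathcal T}$ record which sets contain $u$. Put $\sigma_u=1$ on $A$ and $\sigma_u=-1$ on $B$, and define

$$Z=\sup_{\|\xi\|_1\le1}\sum_u\sigma_u\langle\xi,z_u\rangle_+.$$

The contraction principle for Rademacher sums [9] lets us remove the 1-Lipschitz map $(\cdot)_+$ without decreasing the expected supremum. Thus

$$\mathbb EZ\le\mathbb E\Big\|\sum_u\sigma_uz_u\Big\|_\infty\le\sqrt{2m\ln2K}\le\kappa m/4.$$

Changing one sign changes $Z$ by at most 2. By McDiarmid's inequality, $Z\le\kappa m/2$ with the stated probability.

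For $U\subseteq A$ and $\|\xi\|_1\le1$,

$$\Big\langle\xi,2\sum_{u\in U}z_u\Big\rangle\le2\sum_{u\in A}\langle\xi,z_u\rangle_+\le Z+\max_{y\in[0,1]^m}\Big\langle\xi,\sum_uy_uz_u\Big\rangle.$$

The minimax theorem gives $y\in[0,1]^m$ with $\|2\sum_{u\in U}z_u-\sum_uy_uz_u\|_\infty\le Z$. Put each $u$ in $U'$ independently with probability $y_u$. The rounding error exceeds $\kappa m/2$ in some coordinate with probability at most $2Ke^{-\kappa^2m/2}<1$. ∎

*Proof of Theorem 1(c).* We may take $m=s$, since further attributes can be made constant and ignored by $F$. We may also take $\gamma=1/5$, since replacing each $f$ by $\frac12+5\gamma(f-\frac12)$ multiplies all scores and all values of $d$ by $5\gamma$.

Put $\kappa=\varepsilon/10\le1/50$. The hypothesis becomes $6Qm\le e^{\kappa^2m/32}$. In particular, $m>10^5$ and $\kappa m\ge2$. "Balanced" will mean $\kappa$-balanced.

**The instance.** Let $q=2^{4m}$, and choose independent uniform permutations $\pi_u$ of $[q]$. The *code* of a value $x_u$ is $\pi_u^{-1}(x_u)$.

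In class 0, rows are uniform on $[q]^m$. Such rows carry no information, and we treat them as part of the algorithm's coins. In class 1, a row is generated by drawing one uniform code for each side, independently. Every attribute takes the value that has its side's code.

For an attribute $v$ and any row $x$, define two counts:

- $a_v$ is the number of attributes on the side of $v$ that have the same code as $v$, including $v$ itself;
- $b_v$ is the largest number of attributes on the other side that share a code.

Let $\bar b_v$ be the point of $[a_v-\kappa m,a_v+\kappa m]$ nearest to $b_v$. Put $\psi(y)=\min(1,(y-3/4)_+)$ and

$$h_v(x)=\psi\big((a_v+\bar b_v)/m\big).$$

Then

$$|h_v-\psi(2a_v/m)|\le\kappa,\qquad h_v=0\ \text{ if }a_v\le m/3.\tag{3}$$

Let $F$ consist of all functions obtained from the $h_v$ by fixing attributes, together with their negations. It is admissible, and $\dim F\le\log_2(2m(q+1)^m)=O(m^2)$.

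If $[m]$ is balanced, then $\{A,B\}$ has margin $1/5$. To see this, split a side into two nonempty pieces and take $v$ in the smaller one. On real rows of class 1, $h_v=1/4$. On permuted rows, $a_v\le m/3$ unless the codes of the two pieces coincide, which has probability $1/q$. The advantage is $\frac14(1-1/q)\ge\frac15$.

**Origins and templates.** Assume that the algorithm draws $Q$ rows of class 1. Condition on their $2Q$ codes being distinct. The drawn matrix is then uniform among matrices with distinct entries in each column, independently of $A$ and of the codes.

A *cell* is a pair of an attribute and a value. Its *origin* is the drawn row containing it, if there is one. Otherwise the cell is its own origin. Each origin has a code for each side: a drawn row has its two codes, and any other cell uses its own code for both sides. We add two *spare* origins with fresh random codes.

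A *template* specifies an attribute $v$, and for each attribute either the word "free" or an origin. It *relabels* a row by giving each non-free attribute the specified origin. Its *ideal value* on the row is $\psi(|T|/m)$, where $T$ is the set of attributes that have the same origin as $v$ after relabelling.

The *classifier* of a template is $h_v$ with each non-free attribute fixed to the value whose code is that of the specified origin on the attribute's side. Templates may also be negated. Negation does not affect the arguments below.

**The learner.** Given a training set, the learner considers all templates that use its origins and the two spares. It selects one with the highest ideal score, breaking ties by a fixed rule. It returns that template's classifier if this is $\varepsilon$-optimal. In any other case it returns an optimal member of $F$. So it is always an $\varepsilon$-learner.

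In the *ideal run*, the selected template is always used, and predictions are ideal values. This run depends only on the drawn matrix and the coins. It is therefore independent of $A$.

Let $\mathcal T$ contain $[m]$ and every set of attributes with a common origin in a row submitted during the ideal run. Take each row both before and after relabelling by the template applied to it. Then $|\mathcal T|\le3Qm$.

With probability greater than $0.99$, including the conditioning above, all of the following hold.

1. Every set in $\mathcal T$ is balanced.
2. The conclusion of Lemma 5 holds for both sides.
3. Distinct origins in the ideal run have distinct codes.

The first two conditions fail with total probability at most $3e^{-\kappa^2m/32}\le1/(2m)$. For the third, and for the conditioning, reveal the at most $2Qm$ relevant codes in turn. Each is uniform over at least $q/2$ values, so a coincidence has probability at most $8Q^2m^2/q\le2^{-2m}$.

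Assume conditions 1–3. Within a side, equal codes now mean equal origins. We show that the real run coincides with the ideal run.

**Predictions are ideal.** Consider a relabelled row. Let $T$ be the set of attributes with the origin of $v$, and suppose $v\in A$. Then $a_v=|T\cap A|$, and $T$ is balanced.

If $a_v\le m/3$, both $h_v$ and $\psi(|T|/m)$ vanish. Otherwise $|T\cap B|>(1/3-\kappa)m>|B|/2$. Hence $b_v=\bar b_v=|T\cap B|$, and again $h_v=\psi(|T|/m)$.

**The selected template is $\varepsilon$-optimal.** Let $f$ be obtained from $h_v$ by fixing attributes, say with $v\in A$. We construct a template whose ideal values are close to $f$ on the training set.

Assign an origin to each fixed attribute in $A$. If its code is the $A$-code of an origin in the training set, use that origin. Otherwise use the first spare if $v$ is fixed to the same code, and the second spare if not.

Let $U$ be the set of free attributes in $A\setminus\{v\}$. Let $n_\omega$ count the fixed attributes in $A\setminus\{v\}$ assigned to the origin $\omega$.

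For a training row, let $\omega$ be the origin of $v$ after fixing. It is never the second spare. Let $T$ be the possibly empty set of attributes with origin $\omega$ before fixing. After fixing,

$$a_v=1+|T\cap U|+n_\omega.$$

Take $U'$ from Lemma 5. Our template leaves $v$ free if $f$ does, and otherwise gives it the origin assigned above. It leaves $U'\setminus\{v\}$ free.

Because $[m]\in\mathcal T$, at least $m-1-2|U|-\kappa m$ attributes remain. On the other hand,

$$\sum_\omega2n_\omega=2|A|-2-2|U|\le m+\kappa m-2-2|U|.$$

Assign $2n_\omega$ of the remaining attributes to each $\omega$ for as long as they last, and any surplus to the second spare. The total shortfall is at most $2\kappa m$.

On each training row, the number of attributes with the origin of $v$ under this template differs from $2a_v$ by at most $1+(\kappa m+1)+2\kappa m\le4\kappa m$. By (3), the ideal value is within $5\kappa$ of $f$. The ideal score is therefore within $10\kappa=\varepsilon$ of the score of $f$.

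The selected template has at least this ideal score, and its classifier attains its ideal score. Since $f$ was arbitrary, that classifier is $\varepsilon$-optimal.

**Conclusion.** By induction over the calls, the real and ideal runs coincide under conditions 1–3. The ideal output equals $\{A,B\}$ with probability at most $2^{1-m}$. So the algorithm succeeds with overall probability below $0.02$. But the instance has margin $1/5$ with probability above $0.99$. An algorithm that succeeds with probability $1/2$ on every such instance cannot exist. ∎

In this instance every other bipartition has $\Delta\ge\gamma$, while $\mathrm{OPT}_2=0$. Take $\gamma=1/5$ and $\varepsilon$ a large multiple of $\sqrt{\log m/m}$. Then any given polynomial cost is insufficient for $\rho<\gamma/\varepsilon$. This is the first lower bound in Theorem 2.

### 5.2 Exact Evaluations

When the distribution factorises only approximately, the same barrier appears even if $d$ is evaluated without error.

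**Theorem 5.** *Let $0<\kappa\le1/4$ and $20(Q+1)\le e^{\kappa^2m/8}$. Consider an algorithm whose only information is $Q$ exact values $d(S,T)$. There is an instance with $\mathrm{OPT}_2\le2\kappa$ on which, with probability at least $3/4$, its output bipartition has $\Delta\ge1/2$.*

*Proof.* Use one class. Let $Z_A,Z_B,Y$ be independent and uniform on $[0,1]$. Attribute $u$ is the pair $(z_u,y_u)$, where $y_u=Y$ and $z_u$ is the $Z$-variable of its side. For each $\kappa$-balanced set $U$, put

$$f_U=\Big(\frac{|U|}m-\frac12\Big)_+\mathbf 1[z\text{ is constant on }U\cap A\text{ and on }U\cap B]+2\kappa\,\mathbf 1[y\text{ is constant on }U].$$

Close this family under fixing and negation. It has finite pseudo-dimension, since its members are described by finitely many equality tests with at most $2m$ real parameters. Permuting across $\{A,B\}$ affects only the second term, so $d(A)\le2\kappa$.

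Let $S$ and $T$ be nonempty and $\kappa/2$-balanced, and put $V=S\cup T$. We claim that

$$d(S,T)=(|V|/m-1/2)_++2\kappa.\tag{4}$$

The function $f_V$ attains this value. Indeed, if $|V|>m/2$, the larger of $S$ and $T$ meets both sides, so some side of $V$ is split.

For the upper bound, consider $f_U$ with some attributes fixed, including all those outside $V$. If no attribute of $U$ is fixed, then $U\subseteq V$ and the bound is immediate. Otherwise the second term is almost surely the same constant under both distributions.

The first term is then also such a constant, unless the part of $U$ on one side, say $A$, is nonempty and entirely free. In that case

$$|U|\le2|U\cap A|+\kappa m\le2|V\cap A|+\kappa m\le|V|+2\kappa m,$$

so the advantage is again at most (4).

Now simulate the algorithm with the answers (4), and with answer 0 when a set is empty. This run is independent of $A$. All queried sets and $[m]$ are $\kappa/2$-balanced except with probability $(4Q+2)e^{-\kappa^2m/8}\le1/5$, and then the answers are correct.

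The simulated output is $\{A,B\}$ with probability at most $2^{1-m}<1/20$. Every other bipartition splits a side, and $f_{[m]}$ shows that it has $\Delta\ge1/2$. Averaging over $A$ gives the required instance. ∎

Taking $\kappa$ to be a large multiple of $\sqrt{\log m/m}$, with $\varepsilon\le\kappa$, completes the proof of Theorem 2.

## 6 Discussion and Conclusion

A classifier can identify the factorisation of a distribution without any monotonicity assumption. The family only has to detect the splitting of a true group, and the learner only has to be nearly optimal within the family. The quantity $m\varepsilon^2/\gamma^2$ then determines the worst-case cost. As it grows from $\log m$ to a constant multiple of $m$, the cost rises from polynomial to exponential in $m$.

The scope of the results should be kept in mind. Our statistic measures dependence that the family can detect within a class. It bounds the loss of predictive accuracy, but we do not optimise the reward of ASTRID itself. The learner must stay inside an admissible family and be nearly optimal there. The lower bounds are worst-case results for black-box access, and an algorithm that knows the family or inspects a model's parameters may do better. We have not optimised constants or run experiments.

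Two gaps remain. Algorithm 2 has optimal cost, but it enumerates cuts between calls to the learner. The error tolerated by our polynomial-time algorithm is smaller than the optimal threshold by a factor of order $\log m$. Also, the ratio in Theorem 2 is shown to be optimal only for $k=2$, and its true dependence on $k$ is open.
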